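# A Short Privacy Proof for Secure Submodel Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SESA protocol of Sami and Güler aggregates partial model updates in federated learning while hiding which parts of the model each user has trained. We give a short, self-contained proof of its privacy theorem. In each round, an honest-but-curious server colluding with at most $T$ users learns nothing about the honest updates or their indices beyond the aggregate, the coalition's own information, and the public number of submodels per user. The result assumes private channels between users and fresh uniform masks, and holds for every input distribution and every fixed dropout set. The proof is a single change of variables, which writes all adversarial observations in terms of uniform noise, the aggregate, and the coalition's own data.**

## I. Introduction

In federated learning (FL), users train a common model by sending local updates to a server [1]. Secure aggregation (SA) limits the server's knowledge of these updates to their sum [2]–[4]. When resource-limited users train different parts of the model, the positions of the updated parameters are also sensitive. Sami and Güler [5] show that these positions can expose training samples, and propose the SESA protocol to hide them. Its main guarantee is an information-theoretic privacy theorem [5, Theorem 4], which is stated without proof in the version we follow.

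Related protocols by the same authors address clustered FL [6] and gradient sparsification [7]. We did not have access to the proofs in those two papers. The closest and shortest argument we know is the security analysis of Tang, Zhu and Tang [8] for a top-$K$ scheme with a similar encoding. It is an outline in three stages: the offline shares are private by Lagrange coding [9], the masked inputs are one-time padded, and the final messages are determined by the earlier messages and the aggregate. For SA with dropouts, Zhu, Wan and Caire [10] give a formal proof that enlarges the coalition to exactly $T$ users and then follows a chain of mutual-information steps.

In contrast, we treat all messages at once, by subtracting from each encoding polynomial a term that carries its secret and vanishes at the adversaries' evaluation points. This device is not new. It is a standard way to prove the privacy of Shamir's scheme [11] and of other linear secret-sharing schemes, see [12]. The encoding itself is a form of packed secret sharing [13], and the online step is in the spirit of Beaver's circuit randomization [14]. Our observation is that when the subtraction is applied to both SESA polynomials together, the subtracted terms recombine into exactly the aggregate.

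Our contributions are the following:

- We prove [5, Theorem 4] in full for the unmodified protocol, with arbitrarily correlated inputs and any coalition of at most $T$ honest-but-curious users and the server.
- One substitution replaces the three stages above. The proof needs no secret-sharing privacy lemma, rank or entropy computation, or enlargement of the coalition.

## II. Problem Formulation

We consider $N$ users and one training round, and omit the round index. As in [5], we describe the aggregation for one layer of the model. The layer is split into $K$ submodels, each represented by a vector in $\mathbb F_p^m$.

**Submodel training.** User $i$ updates $K_i$ submodels, where $K_i$ is public. For $\mathcal A\subseteq[N]$, let

$$\mathcal P_{\mathcal A}\triangleq\{(i,k): i\in\mathcal A,\ k\in[K_i]\}.$$

For a pair $s=(i,k)$, let $\kappa_s\in[K]$ be the index of the $k$th submodel chosen by user $i$, and let $\mathbf g_s\in\mathbb F_p^m$ be its update. In the notation of [5], these are $\mathcal K_i^t(k)$ and $\overline{\mathbf g}^t_{i,\mathcal K_i^t(k)}$. The inputs of the users in $\mathcal A$ are

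$$X_{\mathcal A}\triangleq\{(\kappa_s,\mathbf g_s)\}_{s\in\mathcal P_{\mathcal A}}.$$

The joint distribution of $X_{[N]}$ is arbitrary.

**Threat model.** The server colludes with a fixed set $\mathcal T$ of at most $T$ users, and $\mathcal H\triangleq[N]\setminus\mathcal T$ is the set of honest users. All parties follow the protocol, and point-to-point messages are private. The coalition may hold side information $Z$, such as the global model, earlier transcripts, or its own coins for submodel selection. The masks of the current round are fresh, meaning that they are independent of $(X_{[N]},Z)$.

**Secure aggregation.** Fix any set $\mathcal U\subseteq[N]$ of surviving users. The server should learn $\mathbf G\triangleq(\mathbf G_1,\dots,\mathbf G_K)$, where

$$\mathbf G_n\triangleq\sum_{s\in\mathcal P_{\mathcal U}:\ \kappa_s=n}\mathbf g_s. \tag{1}$$

Let $\mathcal R_{\mathcal T}$ denote the masks generated by the coalition, and $\mathcal M_{\mathcal T}$ the protocol messages it receives. Privacy requires $\mathcal M_{\mathcal T}$ to be independent of $X_{\mathcal H}$ given

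$$C\triangleq(\mathbf G,\ X_{\mathcal T},\ \mathcal R_{\mathcal T},\ Z). \tag{2}$$

## III. Secure Submodel Aggregation (SESA)

We next recall the protocol from [5, (20)–(24)]. It uses distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}\in\mathbb F_p$.

**Offline.** For each of its pairs $s$, a user draws masks

$$\mathbf r_s\in\mathbb F_p^m,\qquad u_{sn}\in\mathbb F_p,\qquad \mathbf v_{sn}\in\mathbb F_p^m\qquad(K<n\le K+T).$$

All masks are uniform and mutually independent. The user forms the unique polynomials $\phi_s$ and $\varphi_s$ of degree less than $K+T$ with

$$\big(\phi_s(\beta_n),\ \varphi_s(\beta_n)\big)=
\begin{cases}
(1,\ \mathbf r_s), & n=\kappa_s,\\
(0,\ \mathbf 0), & n\in[K]\setminus\{\kappa_s\},\\
(u_{sn},\ \mathbf v_{sn}), & K<n\le K+T,
\end{cases} \tag{3}$$

and sends $\phi_s(\alpha_j)$ and $\varphi_s(\alpha_j)$ to each user $j$.

**Online.** For each of its pairs $s$, a user broadcasts

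$$\mathbf x_s\triangleq\mathbf g_s-\mathbf r_s. \tag{4}$$

Each surviving user $j$ then sends the server the value at $\alpha_j$ of

$$\psi(\alpha)\triangleq\sum_{s\in\mathcal P_{\mathcal U}}\big(\mathbf x_s\phi_s(\alpha)+\varphi_s(\alpha)\big). \tag{5}$$

**Adversarial view.** We give the coalition the entire polynomial $\psi$ and every $\mathbf x_s$, including late broadcasts from users counted as dropped:

$$\mathcal M_{\mathcal T}\triangleq\Big(\{\phi_s(\alpha_j),\varphi_s(\alpha_j)\}_{s\in\mathcal P_{[N]},\,j\in\mathcal T},\ \ \{\mathbf x_s\}_{s\in\mathcal P_{[N]}},\ \ \psi\Big). \tag{6}$$

The messages actually received are a function of (6), so it suffices to prove privacy for this view.

## IV. Theoretical Analysis

We now state and prove the privacy guarantee. With the notation of Section II, equation (7) below gives [5, (29)].

**Theorem 1.** *(Privacy) In the model of Section II, for every input distribution, every $\mathcal U\subseteq[N]$, and every $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$, SESA satisfies*

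$$I\big(X_{\mathcal H};\ \mathcal M_{\mathcal T}\ \big|\ \mathbf G,\ X_{\mathcal T},\ \mathcal R_{\mathcal T},\ Z\big)=0. \tag{7}$$

*Proof.* For $n\in[K]$, define

$$E_n(\alpha)\triangleq\prod_{n'\in[K]\setminus\{n\}}\frac{\alpha-\beta_{n'}}{\beta_n-\beta_{n'}}\ \prod_{j\in\mathcal T}\frac{\alpha-\alpha_j}{\beta_n-\alpha_j}. \tag{8}$$

This polynomial has degree $K-1+|\mathcal T|<K+T$. It equals $1$ at $\beta_n$, and vanishes at the other points among $\beta_1,\dots,\beta_K$ and at $\alpha_j$ for all $j\in\mathcal T$. For every pair $s$, set

$$a_s\triangleq\phi_s-E_{\kappa_s},\qquad \mathbf b_s\triangleq\varphi_s-\mathbf r_sE_{\kappa_s}. \tag{9}$$

Since $E_{\kappa_s}(\alpha_j)=0$ for $j\in\mathcal T$ and $\mathbf x_s+\mathbf r_s=\mathbf g_s$, the messages in (6) become

$$\phi_s(\alpha_j)=a_s(\alpha_j),\qquad \varphi_s(\alpha_j)=\mathbf b_s(\alpha_j)\qquad(j\in\mathcal T), \tag{10}$$

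$$\psi=\sum_{s\in\mathcal P_{\mathcal U}}\big(\mathbf x_sa_s+\mathbf b_s+\mathbf g_sE_{\kappa_s}\big)=\sum_{s\in\mathcal P_{\mathcal U}}\big(\mathbf x_sa_s+\mathbf b_s\big)+\sum_{n\in[K]}\mathbf G_nE_n. \tag{11}$$

Thus $\mathcal M_{\mathcal T}$ is a function of $\mathbf G$ and the triples $(\mathbf x_s,a_s,\mathbf b_s)$.

By (3), $a_s$ and $\mathbf b_s$ have degree less than $K+T$ and vanish at $\beta_1,\dots,\beta_K$. They are therefore fixed by their values at $\beta_{K+1},\dots,\beta_{K+T}$, so the triple of $s$ is a function of

$$W_s\triangleq\Big(\mathbf g_s-\mathbf r_s,\ \ \big\{u_{sn}-E_{\kappa_s}(\beta_n),\ \ \mathbf v_{sn}-\mathbf r_sE_{\kappa_s}(\beta_n)\big\}_{n=K+1}^{K+T}\Big). \tag{12}$$

For fixed $(\kappa_s,\mathbf g_s)$, the map from the masks of $s$ to $W_s$ is a permutation of the mask space: the first entry gives $\mathbf r_s$, and the others then give $u_{sn}$ and $\mathbf v_{sn}$. Hence $W\triangleq\{W_s\}_{s\in\mathcal P_{\mathcal H}}$ is uniform given any value of $(X_{[N]},\mathcal R_{\mathcal T},Z)$, and so is independent of $(X_{\mathcal H},C)$.

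The aggregate $\mathbf G$ and the remaining $W_s$, $s\in\mathcal P_{\mathcal T}$, are functions of $C$. Therefore $\mathcal M_{\mathcal T}$ is a function of $(W,C)$, and

$$I(X_{\mathcal H};\mathcal M_{\mathcal T}\mid C)\le I(X_{\mathcal H};W\mid C)=0.\qquad\blacksquare$$

**Remark 1.** *(All layers) SESA draws independent masks for each layer. Apply (8)–(12) in each layer, and let $W$ collect the honest pairs of all layers. The same proof then gives (7) jointly for the whole round, even though the layers have correlated inputs.*

**Remark 2.** *(Dropout tolerance) Evaluating (11) at $\beta_n$ gives $\psi(\beta_n)=\mathbf G_n$ for $n\in[K]$. Since $\deg\psi<K+T$, any $K+T$ responses determine the aggregate. The same identity thus shows that $N-(K+T)$ dropouts are tolerated, as stated in [5, Theorem 3].*

**Remark 3.** *(Comparison) Completing the three-stage outline of [8] for SESA requires four arguments:*

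1. *The shares at $T$ points are independent of the encoded secrets.*
2. *The mask $\mathbf r_s$ remains a valid pad given those shares, although it also appears in $\varphi_s$.*
3. *The polynomial $\psi$ can be interpolated from $\mathbf G$ and $T$ adversarial evaluations.*
4. *Smaller coalitions reduce to this case. This is needed because, for $|\mathcal T|<T$, the earlier messages and $\mathbf G$ do not in general determine $\psi$.*

*The substitution (9) replaces all four. We never examine the distribution of the shares or reconstruct $\psi$ from them, and the size of the coalition enters only through $\deg E_n<K+T$.*

**Remark 4.** *(Scope) As in [5], the guarantee is conditional on the aggregate. It does not hide the numbers $K_i$ or anything that $\mathbf G$ itself reveals.*

## V. Conclusion

We have given a short proof that SESA hides the honest updates and submodel indices, given the aggregate, from an honest-but-curious server and up to $T$ users. After one change of variables, the honest inputs enter the adversarial view only through the term $\sum_n\mathbf G_nE_n$, and the privacy theorem follows.
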